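# Softmax Dual Search for Constrained MDPs Is PPAD-Complete Beyond One Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms control hard violation in constrained Markov decision processes (CMDPs) by searching, within each episode, for a Lagrange multiplier whose softmax policy is feasible. Zhou et al. use this step for low-rank CMDPs with one constraint and state that their method extends to several. We determine how far the step extends. Suitable multipliers exist for any number of constraints, and we give efficient algorithms for one constraint and, at inverse-polynomial accuracy and temperature, for bounded rank. In general, finding them is PPAD-complete, already with two constraints, two actions, a known model and a constant Slater margin. With many constraints, it is PPAD-hard even to bring the violation below a fixed constant, at any temperature. These results are part of a dichotomy. Over a broad class of Bellman backups, the search is polynomial for log-sum-exp at the policy's own temperature and PPAD-complete for every other backup.

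## 1 Introduction

A CMDP models an agent that maximizes reward while keeping expected utilities above given thresholds [1]. Online guarantees come in two strengths. Soft violation lets a surplus in one episode cancel a deficit in another, and gradient steps on the multipliers control it. Hard violation charges every deficit, so almost every policy must be nearly feasible by itself. In large state spaces, a common approach is *softmax dual search* [7, 8, 18]. It computes Lagrangian action values, turns them into a softmax policy, and varies the multiplier until that policy is feasible.

Zhou et al. [18] bring this step to low-rank CMDPs with unknown features. Their algorithm REP-PD-H-TEG takes the softmax of the optimal Lagrangian action values and scans up to about $K^{3/2}$ multipliers in each of $K$ rounds. With $m$ constraints, this scan becomes a grid of size $K^{\Theta(m)}$. One might expect a better search to remove this cost, since a CMDP is a linear program with a convex dual.

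We show that no search removes it unless PPAD can be solved in polynomial time. Our contributions are as follows.

- **Tractable cases.** A feasible, nearly optimal softmax candidate exists for every $m$. Bisection finds an approximate one when $m=1$. For transition rank $d$, we give an algorithm whose exponent is $O(\min\{m,d\})$.
- **Two constraints.** The search is PPAD-complete for $m=2$, even with a known model.
- **Constant violation.** When $m$ and $d$ both grow, it is PPAD-hard to find any candidate with violation below a constant. The search may choose its own temperature and a small bonus.
- **A dichotomy.** Both hardness results hold for every admissible backup except entropy regularization at the policy's temperature.

**Table 1.** Complexity of softmax dual search. The lower bounds are, to our knowledge, the first for this problem.

| Constraints | Accuracy | Max backup [18] | Boltzmann backup [7] | Matched entropic backup [8, 17] |
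|---|---|---|---|---|
| One | Given in binary | Polynomial | Polynomial | Polynomial |
| Two | Given in binary | **PPAD-complete** | **PPAD-complete** | Polynomial |
| Many | A small constant | **PPAD-complete** | **PPAD-complete** | Polynomial |

**Remark on the action gap.** The hard-violation analysis in [18] assumes an action gap that is uniform over the scanned multipliers. We do not, because on a fine grid this assumption makes the constraint inactive. In an exact model, a gap larger than twice the grid step forces the same greedy actions at all grid points. A reward-optimal policy is then also greedy at the largest multiplier. It is therefore feasible once that multiplier exceeds the inverse Slater margin.

### 1.1 Related Work

**Dual search and regularization.** Ghosh et al. [7] use a within-episode scan over softmax policies for linear CMDPs. Kitamura et al. [8] use entropy-regularized values and bisection. Both treat one constraint. Liu et al. [9] use softmax policies for soft violation in low-rank CMDPs. The entropy-regularized dual is known to be convex and smooth [10, 17], and its gradient formula is the Williams–Daly–Zachary identity of discrete choice [11]. The one-constraint and entropic cases below follow these ideas and are included to complete the classification.

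The softmax of optimal action values is also a standard model in inverse reinforcement learning [13]. Theorem 4.2 shows that matching feature expectations with this model is PPAD-hard, whereas the maximum causal entropy formulation is convex [19].

**Fixed-point complexity.** We reduce from problems of Mehta [12] and Rubinstein [16], and use the classical observation that MDPs evaluate monotone circuits [15]. PPAD-hardness is known for stationary equilibria of stochastic games [4], but our instances have one agent. The Boltzmann backup can have several fixed points [2]. That plays no role here, since our instances have finite depth.

## 2 Background

We consider a known finite CMDP with transition matrix $P$, initial state $s_1$, discount $\gamma<1$, reward $r$, utilities $g=(g_1,\dots,g_m)$ and thresholds $b\in[0,1]^m$. All data are rational. Put $H=1/(1-\gamma)$ and let $d$ be the rank of $P$.

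Rewards and utilities are nonnegative. Following the normalization in [18], each has discounted sum at most one along every possible trajectory, from every state. We write $V_r^\pi$ and $V_g^\pi$ for the expected sums from $s_1$, and $V^\star=\max\{V_r^\pi:V_g^\pi\ge b\}$. The CMDP has *Slater margin* $\theta$ if some policy has $V_{g_i}^\pi\ge b_i+\theta$ for all $i$.

**Softmax candidates.** For multipliers $Y\ge0$ and temperature $\tau>0$, the *candidate* $\pi_Y$ is defined by

$$
Q_Y=r+Y\cdot g+\gamma PV_Y,\qquad \pi_Y(a\mid s)\propto e^{Q_Y(s,a)/\tau}. \tag{1}
$$

The *max backup* of [18] sets $V_Y(s)=\max_aQ_Y(s,a)$.

For other backups we restrict attention to two-action *layered* models. Their states lie in layers $0,\dots,L-1$, each transition advances one layer, and the last layer leads to an absorbing state with zero payoffs and zero value. Values are computed backwards by

$$
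V_Y(s)=Q_Y(s,0)+\tau B\!\left(\frac{Q_Y(s,1)-Q_Y(s,0)}{\tau}\right). \tag{2}
$$

**Definition 2.1 (Admissible backup).** A function $B:\mathbb R\to\mathbb R$ is admissible if:

1. it is Lipschitz, $B(0)=0$, and it can be evaluated to $p$ bits in polynomial time;
2. $|B(z)-[z]_+|\le C_B$ for some integer $C_B$ and all $z$;
3. it is continuously differentiable or equals $[z]_+$.

Let $\sigma(z)=1/(1+e^{-z})$. The max backup is $[z]_+$, with $C_B=0$. The Boltzmann backup is $z\sigma(z)$. Entropy regularization at temperature $c\tau$ gives $c\ln\frac{1+e^{z/c}}2$, up to a constant that does not affect the policy. We call the case $c=1$ the *matched* backup $B_{\rm ent}$. It is characterized by $B'=\sigma$.

**Definition 2.2 (Dual search).** Put $\kappa=\tau H(\ln|\mathcal A|+2C_B)$. The input to $\mathrm{DualSearch}(B)$ is a feasible CMDP and rationals $\epsilon\in(0,1]$ and $\tau>0$ with $\kappa\le\epsilon/2$. The task is to find a rational $Y\ge0$ such that

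$$
V_r^{\pi_Y}\ge V^\star-\epsilon,\qquad V_{g_i}^{\pi_Y}\ge b_i-\epsilon\quad\text{for all }i.
$$

**Known complexity results.** We use three facts.

- **(F1)** [12] It is PPAD-hard to find a fixed point of a map $G:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants, sums, maxima and multiplications by rational constants.
- **(F2)** [16] For some constant $\epsilon_0>0$, it is PPAD-hard to find an $\epsilon_0$-approximate Nash equilibrium of a two-action polymatrix game of degree three with payoffs in $[0,1]$.
- **(F3)** [6, 14] Suppose a self-map of a box can be evaluated to $p$ bits in polynomial time and has Lipschitz constant at most $2^{\mathrm{poly}}$. Then finding a point that it moves by at most a given $\delta>0$ is in PPAD.

## 3 Tractable Cases via Complementarity

**Theorem 3.1 (Existence and algorithms).** Let $B$ be admissible.

**(a)** $\mathrm{DualSearch}(B)$ always has a solution and is in PPAD. If the Slater margin is positive, then at every temperature some candidate is exactly feasible and has reward at least $V^\star-\kappa$.

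**(b)** For $m=1$, the problem is solvable in polynomial time. For the max backup, $O(\log(H/(\tau\epsilon)))$ candidate evaluations suffice.

**(c)** For the max backup, it is solvable in time $\big(mdH/(\tau\epsilon)\big)^{O(\min\{m,d\})}$ times a polynomial in the input size.

**(d)** For $B=B_{\rm ent}$, it is solvable in polynomial time for every $m$.

Appendix A contains the proof. When $\epsilon$ and $\tau$ are of order $K^{-1/2}$, part (b) replaces a scan of size $K^{3/2}$ by $O(\log K)$ evaluations. Part (c) shows that low rank helps with many constraints. Once the next-state values and the state occupancy are guessed, which takes $2d$ numbers, the remaining search is convex.

## 4 Hardness via Backup–Policy Mismatch

### 4.1 Amplifying the Mismatch

Differentiating (2) shows that $\nabla_YV_Y$ obeys a Bellman equation in which action 1 has weight $B'(z)$, where $z$ is the argument of $B$. The candidate's actual utility obeys the same equation with weight $\sigma(z)$. If the two weights agree, the constraint slack is the gradient of a convex function.

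If they disagree, we repeat the same decision many times and count how often action 1 is taken. The count concentrates on one side of a threshold under $B'$ and on the other side under $\sigma$. We send the two sides to different exits. The planner then values the gadget by one exit, while the policy almost always leaves through the other.

The value of an action and its actual consequence can thus be prescribed separately. This lets the constraint slack encode a general fixed-point problem.

### 4.2 Hardness Guarantees

Fix any admissible $B\ne B_{\rm ent}$, such as the max or Boltzmann backup.

**Theorem 4.1 (Two constraints).** $\mathrm{DualSearch}(B)$ is PPAD-complete for layered CMDPs with two constraints, two actions and Slater margin $1/60$.

This reduction uses exponentially small accuracy and temperature. By Theorem 3.1(c), hardness with two constraints requires superpolynomial $H/(\tau\epsilon)$ for the max backup. With many constraints, constant accuracy is already hard. A *candidate with bonus* $h$ is obtained by adding a function $h(s,a)$ to the reward in (1).

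**Theorem 4.2 (Constant violation at any temperature).** There is a constant $\theta>0$, depending only on $B$, for which the following task is PPAD-hard. The input is a layered two-action CMDP with $m$ constraints, $O(m)$ states, $H=O(m)$, zero reward and Slater margin $\theta$. The task is to find rational $Y\ge0$, $\tau>0$ and $h$ with $\|h\|_\infty\le\theta\tau$ whose candidate violates no constraint by more than $\theta$.

Both proofs are in Appendix D. On the instances of Theorem 4.2, exactly feasible candidates exist at every temperature. Yet it is hard to find any candidate that a valid feasibility certificate could accept.

Two aspects of this bound are close to the corresponding upper bounds.

- **Dimension.** The reduction turns an $n$-player game into a CMDP with $m,d=O(n)$. An algorithm running in time $2^{o(\min\{m,d\})}\mathrm{poly}$ would solve the games in (F2) in time $2^{o(n)}\mathrm{poly}$. Theorem 3.1(c) gives $2^{O(n\log n)}\mathrm{poly}$.
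- **Bonus size.** Let $Q$ be the entropic action values. The max backup with the state bonus $h(s)=\tau\ln\sum_ae^{Q(s,a)/\tau}-\max_aQ(s,a)$ produces the entropic candidate. Since $0\le h\le\tau\ln2$, a suitable bonus of order $\tau$ makes the problem polynomial.

**Corollary 4.3 (Hard violation).** Suppose a randomized algorithm is given an instance of Theorem 4.2 and an integer $K$, and outputs $K$ triples $(Y_k,\tau_k,h_k)$ with $Y_k\ge0$ and $\|h_k\|_\infty\le\theta\tau_k$, in time polynomial in $K$ and the input size. Suppose that, for a fixed $c>0$, their candidates satisfy

$$
\max_i\sum_{k=1}^K\big[b_i-V_{g_i}^{\pi_k}\big]_+\le \mathrm{poly}(\text{input size})\,K^{1-c}
$$

with probability at least $2/3$. Then every PPAD problem has a randomized polynomial-time algorithm.

Soft violation has no such obstacle. Each candidate is a $\kappa$-best response to its multipliers (Lemma A.1). With $\kappa\le K^{-1/2}$, the usual projected-gradient argument [5] gives soft violation $O(m\sqrt K)$ using the same family of policies.

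## 5 Conclusion

The hard-violation planning step of [18] can be made logarithmic for one constraint and extends to many constraints at bounded rank. An efficient general extension requires changing the candidate policies, unless PPAD is easy. Among admissible backups, exactly one change works: entropy regularization at the policy's temperature.

**Limitations.** These are worst-case computational results for the planning step. They do not say that CMDPs are hard, and they do not contradict the single-constraint statistical bounds of [18]. The exploration bonuses used there can exceed $\theta\tau$, and we do not claim that the particular planning instances generated by their data are hard. We leave open whether bounded rank permits time polynomial in $\log(1/\epsilon)$.

## Appendix Roadmap

Appendix A proves the upper bounds. Appendix B puts (F1) and (F2) into a common form. Appendix C builds the amplifier and uses it to simulate that form. Appendix D converts the simulation into normalized CMDPs.

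## A Existence and Algorithms

Let $S(Y)=V_g^{\pi_Y}-b\in[-1,1]^m$. On the box $\mathcal Y=[0,\Lambda]^m$, with $\Lambda\ge1$, define the residual

$$
\mathrm{res}(Y)=\max_{Y'\in\mathcal Y}S(Y)\cdot(Y-Y')=Y\cdot S(Y)+\Lambda\sum_i[-S_i(Y)]_+.
$$

Unless stated otherwise, $\Lambda=2/\epsilon$.

**Lemma A.1 (Small residual suffices).** For every $Y\ge0$ and every policy $\pi$,

$$
V_r^{\pi_Y}+Y\cdot S(Y)\ge V_r^\pi+Y\cdot(V_g^\pi-b)-\kappa. \tag{3}
$$

Consequently, every $Y\in\mathcal Y$ with $\mathrm{res}(Y)\le\epsilon/2$ solves the dual search.

*Proof.* At each state, $V_Y$ is within $\tau C_B$ of $\max_aQ_Y$. The softmax average of $Q_Y$ is at least $\max_aQ_Y-\tau\ln|\mathcal A|$. Telescoping (1) gives

$$
V^\pi_{r+Y\cdot g}\le V_Y(s_1)+\tau HC_B,\qquad V^{\pi_Y}_{r+Y\cdot g}\ge V_Y(s_1)-\tau H(C_B+\ln|\mathcal A|).
$$

This proves (3). Taking $\pi$ optimal and feasible yields

$$
V^\star-V_r^{\pi_Y}+\Lambda\sum_i[-S_i(Y)]_+\le\kappa+\mathrm{res}(Y)\le\epsilon.
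$$

The reward gap is thus at most $\epsilon$, and each violation is at most $(1+\epsilon)/\Lambda\le\epsilon$. ∎

We also need the regularity of $S$. For the max backup, $\|Q_Y-Q_{Y'}\|_\infty\le\|Y-Y'\|_1$. Softmax is $2/\tau$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the performance-difference identity gives

$$
\|S(Y)-S(Y')\|_\infty\le (2H/\tau)\|Y-Y'\|_1. \tag{4}
$$

For other backups, backward induction gives (4) with an extra factor $2^{O(L)}$. In both cases $S$ can be evaluated to $p$ bits in polynomial time, by computing $Q_Y$ and then evaluating the candidate.

### Proof of Theorem 3.1

**(a)** Let $\Gamma(Y)$ be the projection of $Y-S(Y)$ onto $\mathcal Y$. If $S_i\ge0$, coordinate $i$ contributes $Y_iS_i$ to the residual and moves by $\min\{Y_i,S_i\}$. Otherwise it contributes $(\Lambda-Y_i)|S_i|$ and moves by $\min\{\Lambda-Y_i,|S_i|\}$. Hence

$$
\mathrm{res}(Y)\le\Lambda\|Y-\Gamma(Y)\|_1. \tag{5}
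$$

Brouwer's theorem, (F3) and Lemma A.1 give existence and membership in PPAD.

Under Slater margin $\theta$, take instead $\Lambda>(1+\kappa)/\theta$ and a fixed point $Y$. Its residual is zero, so $Y\cdot S(Y)\le0$. Applying (3) to the Slater policy gives $\theta\|Y\|_1\le1+\kappa$. No coordinate equals $\Lambda$, and therefore $S(Y)\ge0$. Applying (3) to an optimal feasible policy bounds the reward gap by $\kappa$.

**(b)** The function $Y-\Gamma(Y)$ is nonpositive at $0$ and nonnegative at $\Lambda$. Bisect until its absolute value is certified to be at most $\epsilon/(2\Lambda)$. The bounds follow from (4) and (5).

**(c)** By (4), the residual has Lipschitz constant polynomial in $mH/(\tau\epsilon)$. A grid on $\mathcal Y$ therefore gives the exponent $O(m)$.

For the exponent $O(d)$, put $\alpha=\epsilon/(4m\Lambda^2)$. Applying Brouwer's theorem with $S(Y)+\alpha Y$ in place of $S(Y)$ gives $Y^\circ\in\mathcal Y$ with

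$$
(S(Y^\circ)+\alpha Y^\circ)\cdot(Y'-Y^\circ)\ge0\quad\text{for all }Y'\in\mathcal Y. \tag{6}
$$

In particular, $\mathrm{res}(Y^\circ)\le\alpha m\Lambda^2=\epsilon/4$.

Let $w^\circ=PV_{Y^\circ}$, and let $\nu^\circ$ be the discounted state occupancy of $\pi_{Y^\circ}$, of total mass $H$. For any $w$ and any $\nu\ge0$, define the $\alpha$-strongly convex function

$$
\Psi_{w,\nu}(Y)=\tau\sum_s\nu(s)\ln\sum_a e^{(r+Y\cdot g+\gamma w)(s,a)/\tau}-Y\cdot b+\frac\alpha2\|Y\|_2^2.
$$

We have $\nabla\Psi_{w^\circ,\nu^\circ}(Y^\circ)=S(Y^\circ)+\alpha Y^\circ$. By (6), $Y^\circ$ minimizes $\Psi_{w^\circ,\nu^\circ}$ on $\mathcal Y$.

Suppose $\|w-w^\circ\|_\infty\le\zeta$ and $\|\nu-\nu^\circ\|_1\le\zeta$. Each gradient coordinate then changes by at most $\zeta(1+2H/\tau)$. By strong convexity, the minimizer moves by at most $\sqrt m\,\zeta(1+2H/\tau)/\alpha$. For a suitable inverse-polynomial $\zeta$, its residual is at most $\epsilon/3$.

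It remains to enumerate the guesses. An approximate barycentric spanner [3] gives, in polynomial time, rows $\mu_1,\dots,\mu_d$ of $P$ such that $P(\cdot\mid s,a)=\sum_j\phi_j(s,a)\mu_j$ with $|\phi_j|\le2$. Hence

$$
w^\circ=\sum_jt_j\phi_j,\quad t_j\in[0,1+m\Lambda],\qquad \nu^\circ=\mathbf 1_{s_1}+\sum_ju_j\mu_j,\quad |u_j|\le2H.
$$

Enumerate these $2d$ coefficients with spacing $\zeta/(2d)$, replacing each guessed $\nu$ by its positive part. Solve each convex problem to high accuracy and return the point with the smallest computed residual.

**(d)** Log-sum-exp is convex and increasing in each argument, so $\Psi(Y)=V_Y(s_1)-Y\cdot b$ is convex by backward induction. Since $B'=\sigma$, differentiating (1) and (2) gives $\nabla\Psi=S$.

Let $\beta\ge1$ be a Euclidean Lipschitz constant of $S$, with $\log\beta$ polynomial. A step toward the maximizer in the definition of the residual decreases $\Psi$ by at least $\mathrm{res}(Y)^2/(2\beta m\Lambda^2)$. It thus suffices to minimize $\Psi$ to within $\epsilon^2/(8\beta m\Lambda^2)$. The ellipsoid method does this in polynomial time. ∎

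## B A Common Source Problem

A *max–average circuit* of depth $D$ has $D+1$ layers. Its last layer consists of affine *leaves* $\lambda_0+\sum_{j=1}^n\lambda_jx_j$ with $\sum_{j\ge0}|\lambda_j|\le1$. Every other node is a maximum of two nodes, or a rational convex combination of nodes, from the next layer. On $[0,1]^n$, all values lie in $[-1,1]$.

A *field* is a map with components $\Phi_i=f_i^+-f_i^-$, $i\le n$, where the $f_i^\pm$ are such circuits of a common depth. We require each variable to occur in at most three components. A point $x\in[0,1]^n$ is a *$\delta$-solution* if, for every $i$,

$$
\Phi_i(x)>\delta\ \Rightarrow\ x_i\le\delta,\qquad \Phi_i(x)<-\delta\ \Rightarrow\ x_i\ge1-\delta.
$$

**Lemma B.1.** Finding a $\delta$-solution is PPAD-hard in each of two cases:

1. $n=2$, with $\delta$ given in binary;
2. $D=0$, with $\delta$ an absolute constant.

*Proof.* For case 1, take $G$ from (F1). It suffices to find $x$ with $\|x-G(x)\|_\infty\le\delta'$ for a suitable $\delta'=2^{-\mathrm{poly}}$. Indeed, the choices made by the max gates at $x$ define a closed cell on which $G$ is affine. The minimum of $\|x'-G(x')\|_\infty$ on this cell is the value of a linear program of polynomial bit size. If it is at most $\delta'$, it is zero, and the program gives a fixed point.

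Write each gate of $x-G(x)$ as $u^+-u^-$, with both parts built from $0,1,x_1,x_2$ by maxima and nonnegative combinations. Sums act on the parts separately, negation swaps them, and

$$
\max\{u,v\}=\max\{u^++v^-,\,v^++u^-\}-(u^-+v^-).
$$

Insert copy gates so that layers of maxima alternate with layers of combinations. Divide all combination weights by one sufficiently large integer, and give the remaining weight to a zero node. This produces a field $\Phi(x)=\mu(x-G(x))$, where $\mu\in(0,1]$ has polynomial bit size. Since $G_i(x)\in[0,1]$, every $\mu\delta'$-solution satisfies $\|x-G(x)\|_\infty\le\delta'$.

For case 2, take a game from (F2) and let $x_i$ be the probability that player $i$ plays action 1. The advantage of action 0 over action 1 is affine in at most three variables, and its coefficients have absolute sum at most 9. Let $f_i^+$ be one ninth of it and let $f_i^-=0$. At a $\delta$-solution, the regret of player $i$ is

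$$
9x_i[\Phi_i(x)]_++9(1-x_i)[-\Phi_i(x)]_+\le9\delta.
$$

Choose a rational $\delta\le\epsilon_0/9$. ∎

## C Simulating a Field

### C.1 Signed Models

A *signed model* is a layered two-action MDP with payoff vectors $(v_0,\dots,v_n)(s,a)$ of either sign. We call $v_0$ the *offset*. For $y\in\mathbb R^n$, let $\pi^y$ be the candidate at temperature one for the reward $v_0+\sum_{j\ge1}y_jv_j$. Write $U_j^\pi$ for the expected discounted sum of $v_j$, and put $F_j(y)=U_j^{\pi^y}$.

The *score* of a state is $Q(s,1)-Q(s,0)$, so action 1 has probability $\sigma(\text{score})$. A *chance state* has two identical actions. Since $B(0)=0$, its value is their common action value.

We will use *shift invariance*: by (2), adding a constant to all rewards or all values in one layer changes no score.

**Lemma C.1 (A mismatch interval).** If $B\ne B_{\rm ent}$ is admissible, there are rationals $z_0$, $\rho\in(0,1]$, $q\in(0,1)$ and $\Delta>0$ with the following property. On $I=[z_0-\rho,z_0+\rho]$, the derivative $B'$ exists and lies in $[0,1]$. One of $B'$ and $\sigma$ is at least $q+\Delta$ throughout $I$, and the other is at most $q-\Delta$.

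*Proof.* For $B(z)=[z]_+$, take a small interval around 1.

Otherwise $B'$ is continuous. Since $B(z)-[z]_+$ is bounded, $B'$ takes values on both sides of $1/2$. The open set $\{z:0<B'(z)<1\}$ is therefore nonempty. If $B'=\sigma$ on this set, the set is also closed and so equals $\mathbb R$, giving $B=B_{\rm ent}$. Hence $B'\ne\sigma$ at some point of the set. A small interval there has the required property. ∎

### C.2 The Amplifier

An *amplifier* of length $\ell$ has states $(t,j)$ with $0\le j\le t<\ell$, and is entered at $(0,0)$.

- Action 1 pays offset $z_0$ and moves to $(t+1,j+1)$.
- Action 0 pays nothing and moves to $(t+1,j)$.

There are two exit states. Position $(\ell,j)$ is identified with the *planned exit* if $j/\ell$ lies strictly on the same side of $q$ as $B'$ does on $I$. Otherwise it is identified with the *actual exit*. Put $\chi=e^{-2\Delta^2\ell}$.

**Lemma C.2 (Separating value from behavior).** Suppose both exits have values in $[-\rho/2,\rho/2]$, and let $W_{\rm p}$ be the value of the planned exit. Then

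$$
|V(0,0)-c_0-\gamma^\ell W_{\rm p}|\le\rho\chi,
$$

where $c_0$ does not depend on the exit values. Moreover, the candidate reaches the planned exit with probability at most $\chi$.

*Proof.* Set $c_\ell=0$ and $c_t=B(z_0)+\gamma c_{t+1}$, and write $W(t,j)=V(t,j)-c_t$. Suppose $|W(t+1,\cdot)|\le\rho/2$. The score at $(t,j)$ is

$$
z_0+\gamma\big(W(t+1,j+1)-W(t+1,j)\big)\in I.
$$

By (2) and the mean value theorem, there is $\beta_{t,j}\in B'(I)\subseteq[0,1]$ with

$$
W(t,j)=\gamma\big[(1-\beta_{t,j})W(t+1,j)+\beta_{t,j}W(t+1,j+1)\big].
$$

Thus $|W(t,j)|\le\rho/2$, and by induction both displays hold throughout the amplifier.

It follows that $W(0,0)$ is $\gamma^\ell$ times the expected exit value of a walk with upward probabilities $\beta_{t,j}$. These probabilities lie on the planned side of $q$, at distance at least $\Delta$. By the Azuma–Hoeffding inequality, this walk misses the planned exit with probability at most $\chi$. The exit values differ by at most $\rho$, which proves the first claim.

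The candidate's upward probabilities lie in $\sigma(I)$, on the other side of $q$. The same inequality proves the second claim. ∎

### C.3 The Construction

Fix a field of depth $D$ and a rational $\delta\in(0,1)$. Set

$$
R=\left\lceil\frac{2^{12}(1+C_BD)}{\rho^2\delta^3}\right\rceil,\qquad \eta=\frac{\rho}{4R},\qquad \xi=\frac{\eta\rho\delta}{1000}.
$$

Choose $\ell=O(\log(2/\delta))$ so that $\chi\le\rho\delta/2^{11}$. Using $e^{-t}\le2/t^2$, these choices give

$$
C_BD\le R,\qquad 2\eta C_BD+2\rho\chi\le\frac{\rho\delta}{16},\qquad e^{-\delta R}+4\eta\chi\le\frac{\eta\rho\delta}{256}. \tag{7}
$$

The model consists of $n$ consecutive blocks, each with $\ell+D+4$ layers. Block $i$ starts at a chance state that moves uniformly to one of three states.

- At the *lower wall*, action 1 pays $v_i=-1$. The score is $-y_i$.
- At the *upper wall*, action 1 pays $v_i=1$ and offset $-R$. The score is $y_i-R$.
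- At the *switch*, action 1 enters an amplifier labelled $+$, and action 0 enters an amplifier labelled $-$.

The exits of amplifier $\pm$ are chance states. Its actual exit pays $v_i=\pm\eta$. Its planned exit moves, with probability $\eta$, to the root of a copy of the circuit $f_i^\pm$.

In that copy, max nodes are states whose actions lead to their two inputs. Averaging nodes and leaves are chance states. A leaf pays offset $R\lambda_0$ and $v_j=\lambda_j$ for $j\ge1$.

All unspecified payoffs are zero, and all unspecified transitions follow a payoff-free path to the end of the block. The last layer of each block leads to a single state. We allow further layers after the last block, provided they pay only offsets. If the total depth is $L$, take $\gamma=1-1/(2L)$, so that $\gamma^L\ge1/2$.

By shift invariance, the scores in a block can be computed as if the value after the block were zero. All values below are computed in this way.

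**Proposition C.3 (Simulation).** If $|F_j(y)|\le\xi$ for all $j\ge1$, then $x=y/R$ is a $\delta$-solution.

*Proof.* Let $w_i\in[1/2,1]$ be the discount weight of the walls in block $i$. Their contribution to $3F_i(y)$ is

$$
w_i\big[\sigma(y_i-R)-\sigma(-y_i)\big].
$$

All other contributions total at most $4\eta$ in absolute value. The actual exits of block $i$ give at most $\eta$, and so do the leaves in each of at most three blocks.

If $y_i\ge R$, then $3F_i(y)\ge1/8-4\eta>3\xi$, a contradiction. The case $y_i\le0$ is symmetric. Hence $x\in(0,1)^n$.

Each leaf has value $R$ times its affine function at $x$, and each backup differs from a maximum by at most $C_B$. The root of the copy of $f_i^\pm$ therefore has value within $C_BD$ of $\gamma^DRf_i^\pm(x)$. The planned exit has $\gamma\eta$ times this value, which is at most $2\eta R=\rho/2$ in absolute value. The actual exit has value $\pm\eta y_i$, at most $\rho/4$ in absolute value.

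Lemma C.2 thus applies to every amplifier. The constant $c_0$ cancels at the switch, so by (7) its score $u_i$ satisfies

$$
\Big|u_i-\frac\rho4\gamma^{\ell+D+2}\Phi_i(x)\Big|\le2\eta C_BD+2\rho\chi\le\frac{\rho\delta}{16}. \tag{8}
$$

Each amplifier is left through its planned exit with probability at most $\chi$. Since $2\sigma(u)-1=\tanh(u/2)$,

$$
3F_i(y)=w_i\big[\sigma(y_i-R)-\sigma(-y_i)\big]+w_i\gamma^{\ell+1}\eta\tanh(u_i/2)+E_i,\qquad |E_i|\le4\eta\chi. \tag{9}
$$

Suppose $\Phi_i(x)>\delta$ and $x_i>\delta$. Then (8) gives $u_i\ge\rho\delta/16$, and so $\tanh(u_i/2)\ge\rho\delta/64$. Also $w_i\gamma^{\ell+1}\ge\gamma^L\ge1/2$ and $\sigma(-y_i)\le e^{-\delta R}$. By (9) and (7),

$$
3F_i(y)\ge\frac{\eta\rho\delta}{128}-e^{-\delta R}-4\eta\chi\ge\frac{\eta\rho\delta}{256}>3\xi,
$$

a contradiction. The case $\Phi_i(x)<-\delta$ and $x_i<1-\delta$ is symmetric. ∎

## D Proofs of the Hardness Theorems

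Membership in PPAD is Theorem 3.1(a), so only hardness remains.

Let $c_{j,t}$ be the maximum of $|v_j|$ on layer $t$, and let $C_j=\sum_tc_{j,t}$. For $j\ge1$, coordinate $j$ is paid in one wall layer, one exit layer and at most three leaf layers. Hence $1\le C_j\le5$.

Call a policy *balanced* if it is uniform at walls and switches and repeats, in each amplifier, the action that leads to the actual exit. By symmetry, a balanced policy has $U_j=0$ for all $j\ge1$.

### D.1 Proof of Theorem 4.1

Apply the construction to case 1 of Lemma B.1. Set $\epsilon=\xi/90$. Choose a rational $\tau>0$ of polynomial bit size with $2\tau C_0\le\epsilon$ and $\kappa\le\epsilon/2$. On layer $t$, define

$$
g_j=\frac{c_{j,t}+v_j}{10}\quad(j=1,2),\qquad r=\frac1{40}\sum_{j=1}^2(c_{j,t}-v_j)+\tau(c_{0,t}+v_0).
$$

These signals are nonnegative, and each sums to at most one along every trajectory. Set $b_j=\frac1{10}\sum_t\gamma^tc_{j,t}$, so that $V_{g_j}^\pi-b_j=U_j^\pi/10$. The CMDP has polynomial size.

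Modify a balanced policy to take action 1 at upper walls and action 0 at lower walls. It then has $U_j\ge1/6$, which gives Slater margin $1/60$.

Up to a constant on each layer, $(r+Y\cdot g)/\tau$ equals $v_0+y_1v_1+y_2v_2$, where

$$
y_j=\frac{Y_j-1/4}{10\tau}.
$$

Thus $\pi_Y=\pi^y$.

Suppose $Y$ solves the dual search. Approximate feasibility gives $F_j(y)\ge-10\epsilon$. Comparing the reward with that of a balanced policy, which is feasible, gives

$$
F_1(y)+F_2(y)\le40(\epsilon+2\tau C_0)\le80\epsilon.
$$

Therefore $|F_j(y)|\le90\epsilon=\xi$ for $j=1,2$. By Proposition C.3, $y/R$ is a $\delta$-solution. ∎

### D.2 Proof of Theorem 4.2

Apply the construction to case 2 of Lemma B.1. Now $R$, $\ell$, $\eta$, $\xi$ and the size of a block depend only on $B$. To remove the dependence on temperature, we give the offset its own multiplier $y_0$ and use a constraint to force $y_0$ close to 1.

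**Stability.** Let $\pi$ be the candidate at temperature one for the reward $\sum_{j\ge0}y_jv_j+\tilde h$. On the blocks, this differs from the reward defining $\pi^y$ by at most $(R+|z_0|)|y_0-1|+\|\tilde h\|_\infty$.

Each block has bounded depth, and $B$ and $\sigma$ are globally Lipschitz. Backward induction bounds the change in the block's scores by a constant times this difference. The same then holds for its trajectory law in total variation. Each coordinate $j\ge1$ has bounded payoffs in at most four blocks, so

$$
|U_j^\pi-F_j(y)|\le C_*\big(|y_0-1|+\|\tilde h\|_\infty\big)\qquad(j\ge1). \tag{10}
$$

The integer $C_*$ depends only on $B$, and not on $y$, $n$ or $\gamma$.

Choose a rational $\omega\in(0,1/20]$ such that $|\sigma(t)-\sigma(1)|\le4\omega$ implies $C_*|t-1|\le\xi/2$. Choose a rational $p$ within $\omega$ of $\sigma(1)$, and set

$$
\theta=\min\left\{\frac\omega{17},\ \frac{\xi}{40+2C_*}\right\}.
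$$

**The CMDP.** The sum of $c_{0,t}$ over the blocks is $O(n)$. Choose $N=O(n)$ so that this sum is at most $\omega N$. Append $N$ single-state *calibration layers*. In each, action 1 pays offset $1-p$ and action 0 pays offset $-p$. Their discount weights sum to some $Z\ge N/2$, and now $C_0\le2N$.

Set $r=0$. For $j=0,\dots,n$, introduce the two constraints

$$
g_j^\pm=\frac{c_{j,t}\pm v_j}{2C_j}\ \text{ on layer }t,\qquad b_j^\pm=\frac{\sum_t\gamma^tc_{j,t}}{2C_j}-\theta.
$$

The utilities are nonnegative and normalized. There are $m=2n+2$ constraints and $O(m)$ states, and $H=2L=O(m)$. The slacks of a policy $\pi$ are

$$
\theta\pm\frac{U_j^\pi}{2C_j}. \tag{11}
$$

Take a balanced policy. Its offset from the blocks is at most $\omega N$ in absolute value. We can cancel this by playing action 1 in the calibration layers with a suitable probability in $[p-2\omega,p+2\omega]\subset[0,1]$. All $U_j$ then vanish, so the CMDP has Slater margin $\theta$.

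**Decoding.** Suppose $(Y,\tau,h)$ has $\|h\|_\infty\le\theta\tau$ and its candidate $\pi$ violates no constraint by more than $\theta$. Put

$$
y_j=\frac{Y_j^+-Y_j^-}{2C_j\tau},\qquad \tilde h=h/\tau.
$$

By shift invariance, $\pi$ is the policy in (10). By (11), $|U_j^\pi|\le4\theta C_j$ for every $j$. In particular, $|U_0^\pi|\le8\theta N$.

Each calibration state has score within $2\theta$ of $y_0$, so it plays action 1 with probability within $\theta/2$ of $\sigma(y_0)$. Subtracting the offset paid in the blocks gives

$$
|\sigma(y_0)-p|\le\frac{8\theta N+\omega N}{Z}+\frac\theta2\le17\theta+2\omega\le3\omega.
$$

Hence $|\sigma(y_0)-\sigma(1)|\le4\omega$, and so $C_*|y_0-1|\le\xi/2$. For $j\ge1$, (10) now gives

$$
|F_j(y)|\le20\theta+\xi/2+C_*\theta\le\xi.
$$

By Proposition C.3, $(y_1,\dots,y_n)/R$ is a $\delta$-solution. It is computed from $Y$ and $\tau$ by rational arithmetic. ∎

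### D.3 Proof of Corollary 4.3

Choose a polynomially large $K$ for which the assumed bound is at most $\theta K/m$. With probability at least $2/3$, the violations summed over all rounds and all constraints are then at most $\theta K$. Some round therefore has every violation at most $\theta$.

Decode all $K$ triples as in Appendix D.2 and test each resulting point. With probability at least $2/3$, one of them is a $\delta$-solution. This solves the PPAD-hard problem in case 2 of Lemma B.1 in randomized polynomial time. ∎
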